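# DATA-DRIVEN SAFETY VERIFICATION OF POMDPS: A SHORT PROOF OF LEARNABILITY VIA THE SIGN OF A POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proved that finite-horizon safety certificates are PAC learnable for an unknown partially observable Markov decision process (POMDP) under a fixed finite-state controller. The data are either independent trajectories, possibly shorter than the verification horizon, or one stationary, geometrically mixing trajectory. The original proof learns a weighted automaton and tracks its error through a matrix inversion, a product construction and a matrix power. We give a short, self-contained proof that uses none of these steps. A determinant identity shows that safety is decided by the sign of one known polynomial in the probabilities of short words. Empirical word frequencies concentrate, and a polynomial is Lipschitz on the unit cube, so the frequencies give the correct sign. The proof covers both sampling regimes under the original hypotheses and gives the stated sample complexity.

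## 1 INTRODUCTION

A POMDP in closed loop with a finite-state controller emits a random sequence of observations. The system is safe if its first $T$ observations meet a specification with at least a prescribed probability. When the model is unknown, safety has to be decided from recorded observations. Anonymous (2026, Theorem 3.1) showed that $O((1+\sqrt{\ln(1/\delta)})^2/\Delta^2)$ samples suffice to do so with error probability below $\delta$, where $\Delta$ is the gap between the safety probability and the threshold.

This paper reproves that theorem. The starting point is that a certificate only has to determine a sign, and a sign is unchanged by clearing a positive denominator. Once denominators are cleared, there is no empirical matrix to invert and no perturbation to track.

**Related work: Spectral learning.** The closest work, and the only earlier proof of the theorem known to us, is Anonymous (2026). It builds a minimal weighted automaton by the Ho-Kalman construction and imports two concentration theorems for Hankel matrices (Balle Pigem, 2013; Balle & Maillard, 2017). It then bounds, in turn, the errors in a singular value, an inverse, the automaton, its Kronecker product with the specification, and a $T$-th power. Perturbation analysis of this kind was developed for hidden Markov models by Hsu et al. (2012). We keep the problem formulation of Anonymous (2026), and the observation that the closed loop has finite Hankel rank.

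**Related work: Data-driven verification.** Statistical model checking counts the sampled executions that satisfy the specification (Hérault et al., 2004). Counting does not prove the whole theorem, because independent trajectories shorter than $T$ contain no complete execution. For parametric Markov chains, Daws (2004) expresses satisfaction probabilities as rational functions of the transition probabilities, and Calinescu et al. (2016) combine such expressions with confidence intervals obtained from observed state transitions. Testing a ratio $G/D$ against $\tau$ by means of $G-\tau D$ is the classical device of Fieller (1954).

**Related work: Identities and concentration for hidden Markov models.** Both of our lemmas rest on known ideas. The determinantal recurrence in Lemma 3.2 is a variant of that of Gilbert (1959); see Schönhuth (2009) for vanishing Hankel minors in general. Lemma 3.3 uses the martingale method of Hoeffding (1963) and Azuma (1967). More general inequalities for hidden Markov chains appear in Kontorovich & Ramanan (2008) and Kontorovich & Weiss (2012). We prove both lemmas in full.

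**Summary of contributions.** **(1)** We reduce the theorem to one determinant identity and one scalar tail bound. **(2)** The resulting rule needs neither the singular value, operator norms and mixing constants that enter the original rule, nor the value of $\delta$.

Section 2 fixes the setting, Section 3 contains the entire proof, and Section 4 compares it with the original. The appendices contain two complements that the proof does not use.

## 2 Problem Formulation

### 2.1 Notation

The set of finite words over a finite alphabet $\mathcal O$ is $\mathcal O^*$. It includes the empty word. We write $|w|$ for length and $uv$ for concatenation. Random quantities are set in boldface. The adjugate of a square matrix $H$ is $\operatorname{adj}H$, and the maximum norm is $\|\cdot\|_\infty$.

### 2.2 POMDP under a Finite-State Controller

Consider a finite POMDP with transition kernel $P$ and observation kernel $Z$, and a finite-state controller with action kernel $\varphi$ and update kernel $\eta$. Their joint state $\mathbf Q_t$ lies in a finite set $\mathcal Q$. Together with the observations $\mathbf O_t\in\mathcal O$, it evolves by

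$$\mathbb P(\mathbf Q_{t+1}=q',\ \mathbf O_{t+1}=o\mid \mathbf Q_{0:t},\mathbf O_{1:t})=K_o(q'\mid \mathbf Q_t),\tag{1}$$

where $K_o((x',s')\mid(x,s))=\sum_u\varphi(u\mid s)P(x'\mid x,u)Z(o\mid x',u)\eta(s'\mid s,o)$. Let $K=\sum_oK_o$ be the column-stochastic transition matrix of $\mathbf Q_t$.

Put $M(w)=\mathbb P(\mathbf O_{1:|w|}=w)$, and let $M_q(w)$ be the same probability for the system started at $q$. By Equation 1,

$$M(uv)=\sum_{q\in\mathcal Q}\mathbb P(\mathbf O_{1:|u|}=u,\ \mathbf Q_{|u|}=q)\,M_q(v).$$

Hence the Hankel matrix $[M(uv)]_{v,u\in\mathcal O^*}$ has finite rank $n$, with $1\le n\le|\mathcal Q|$. There are therefore suffixes $\alpha=\{v_1,\dots,v_n\}$ and prefixes $\beta=\{u_1,\dots,u_n\}$ such that

$$H=[M(u_jv_i)]_{i,j=1}^n$$

is nonsingular. We call such a pair $(\alpha,\beta)$ a *basis*, and set

$$a=\max_i|v_i|,\qquad b=\max_j|u_j|,\qquad \ell=a+b+1 .$$

### 2.3 Finite-Horizon Safety Specification

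Fix a horizon $T\ge1$, a risk tolerance $\delta_{\rm unsafe}\in(0,1)$, and the language $\mathcal L_{\rm safe}\subseteq\mathcal O^*$ of a specification automaton. Define

$$p_T=\sum_{w\in\mathcal L_{\rm safe}\cap\mathcal O^T}M(w),\qquad \tau=1-\delta_{\rm unsafe}.$$

The system is *safe* when $p_T\ge\tau$.

### 2.4 Data-Driven Verification Problem

As in Anonymous (2026, Section 3.2 and Assumption 3.3), a basis is fixed in advance and the data $\mathbf D^N$ consist of $N$ *windows* of length $L\ge\ell$. The number $\ell$ is called $L_H$ there. No relation between $L$ and $T$ is assumed.

In the *i.i.d. regime*, the windows are independent copies of $\mathbf O_{1:L}$. In the *single-trajectory regime*, the $j$-th window is $\mathbf O_{j:j+L-1}$, and the following assumption is in force.

**Assumption 2.1** (Geometric mixing). The chain $\mathbf Q_t$ is stationary, and there are $\mathscr C>0$ and $\theta\in(0,1)$ such that $\|K^k(\nu-\nu')\|_1\le\mathscr C\theta^k\|\nu-\nu'\|_1$ for all $k\ge1$ and all distributions $\nu,\nu'$ on $\mathcal Q$.

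**Definition 2.2** (Safety certificate). A map $\Gamma_N$ from datasets to $\{0,1\}$ is a *safety certificate at confidence level $1-\delta$* if

1. $p_T<\tau$ implies $\mathbb P(\Gamma_N(\mathbf D^N)=1)<\delta$, and
2. $p_T>\tau$ implies $\mathbb P(\Gamma_N(\mathbf D^N)=0)<\delta$.

The definition asks nothing when $p_T=\tau$.

## 3 Main Result

The following is Theorem 3.1 of Anonymous (2026). We make explicit what the rule may depend on, since a rule allowed to depend on $p_T$ could ignore the data.

**Theorem 3.1** (PAC learnability of safety certificates). *In each sampling regime there are rules $\Gamma_N$, determined by $\mathcal O$, $\mathcal L_{\rm safe}$, $T$, $\delta_{\rm unsafe}$ and $(\alpha,\beta)$, with the following property. For every system as in Section 2 with basis $(\alpha,\beta)$ and $p_T\neq\tau$, and every $\delta\in(0,1)$, the rule $\Gamma_N$ is a safety certificate at confidence level $1-\delta$ whenever*

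$$N\ \ge\ m_{\rm cert}(\delta,\delta_{\rm unsafe}):=\frac{c\,\bigl(1+\sqrt{\ln(1/\delta)}\bigr)^2}{\bigl(p_T-(1-\delta_{\rm unsafe})\bigr)^2}.$$

*The constant $c$ is independent of $\delta$ and $\delta_{\rm unsafe}$. It depends on the unknown system only through $\det H$ and, for a single trajectory, $\mathscr C$ and $\theta$.*

Throughout the proof, $W$ is the set of words of length at most $\ell$, and $m=(M(w))_{w\in W}$. For $w\in W$, let $\widehat{\mathbf m}_w$ be the fraction of the $N$ windows that begin with $w$. Both $m$ and $\widehat{\mathbf m}$ lie in the cube $[0,1]^W$.

### 3.1 Polynomial Representation of $p_T$

**Lemma 3.2.** *There are polynomials $G$ and $D$ in the variables $(x_w)_{w\in W}$, determined by $\mathcal O$, $\mathcal L_{\rm safe}$, $T$ and $(\alpha,\beta)$, such that*

$$D(m)=(\det H)^{2T}>0,\qquad G(m)=D(m)\,p_T .$$

*Proof.* Border $H$ with the Hankel column of any prefix $u$ and the Hankel row of any suffix $v$. The resulting $(n+1)\times(n+1)$ determinant is zero, because the Hankel rank is $n$. Expanding it along the new row and column gives

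$$\det H\cdot M(uv)=\sum_{i,j}M(u_jv)\,[\operatorname{adj}H]_{ji}\,M(uv_i).\tag{2}$$

Let $X=[x_{u_jv_i}]_{i,j}$ and $h=\det X$, so that $h(m)=\det H$. By induction on $|w|$, we construct polynomials $G_w$ with $G_w(m)=(\det H)^{|w|}M(w)$.

If $|w|\le\ell$, take $G_w=h^{|w|}x_w$. Otherwise write $w=uv$ with $|u|=b+1$. Each $uv_i$ then lies in $W$, and each $u_jv$ is shorter than $w$, so we may put

$$G_w=\sum_{i,j}h^{\,b-|u_j|}\,G_{u_jv}\,[\operatorname{adj}X]_{ji}\,x_{uv_i}.\tag{3}$$

At $m$, this equals $(\det H)^{|w|-1}$ times the right side of Equation 2, which completes the induction.

Finally, take $D=h^{2T}$ and $G=h^T\sum_{w\in\mathcal L_{\rm safe}\cap\mathcal O^T}G_w$. □

### 3.2 Estimating Short-Word Probabilities

Let $B=1$ in the i.i.d. regime, and $B=\ell+1+\mathscr C\theta/(1-\theta)$ in the single-trajectory regime. Put $\kappa=\ln(2|W|)$, which exceeds $1$ because $|W|\ge2$, and

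$$r=B\sqrt{2\kappa/N}\,\bigl(1+\sqrt{\ln(1/\delta)}\bigr).$$

**Lemma 3.3.** *In both regimes, $\mathbb P(\|\widehat{\mathbf m}-m\|_\infty\ge r)<\delta$ for every $N\ge1$.*

*Proof.* Fix $w\in W$, and let $\mathbf Y_j$ indicate that the $j$-th window begins with $w$. In both regimes, $\mathbb E\mathbf Y_j=M(w)$.

Let $\mathcal F_0$ be trivial. For $1\le i\le N$, let $\mathcal F_i$ be generated by the first $i$ windows in the i.i.d. regime, and by $(\mathbf Q_{0:i+\ell-1},\mathbf O_{1:i+\ell-1})$ in the single-trajectory regime. Since $\mathbf Y_j$ is $\mathcal F_j$-measurable, the martingale differences

$$\mathbf d_i=\sum_{j=i}^N\bigl(\mathbb E[\mathbf Y_j\mid\mathcal F_i]-\mathbb E[\mathbf Y_j\mid\mathcal F_{i-1}]\bigr),\qquad 1\le i\le N,$$

add up to $N(\widehat{\mathbf m}_w-m_w)$.

We claim that $|\mathbf d_i|\le B$. In the i.i.d. regime, $\mathbf d_i=\mathbf Y_i-M(w)$, so this is clear. For a single trajectory, the terms with $j\le i+\ell$ contribute at most $\ell+1$. For $j=i+\ell+k$ with $k\ge1$, Equation 1 gives

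$$\mathbb E[\mathbf Y_j\mid\mathcal F_i]=\sum_qM_q(w)\,K^k(q\mid\mathbf Q_{i+\ell-1}).$$

Here $0\le M_q(w)\le1$, and by Assumption 2.1 any two columns of $K^k$ are within total variation distance $\mathscr C\theta^k$. So this random variable takes values in a fixed interval of length $\mathscr C\theta^k$. Its conditional mean $\mathbb E[\mathbf Y_j\mid\mathcal F_{i-1}]$ lies in the same interval. The $j$-th term is thus at most $\mathscr C\theta^k$ in absolute value, and summing over $k$ proves the claim.

By convexity of the exponential, $\mathbb E[e^{\lambda\mathbf d_i}\mid\mathcal F_{i-1}]\le\cosh(\lambda B)\le e^{\lambda^2B^2/2}$ for all real $\lambda$. Hence $\mathbb E\,e^{\lambda\sum_i\mathbf d_i}\le e^{N\lambda^2B^2/2}$, and Markov's inequality with $\lambda=\pm r/B^2$ yields

$$\mathbb P(|\widehat{\mathbf m}_w-m_w|\ge r)\le2e^{-Nr^2/(2B^2)}.$$

Write $s=\sqrt{\ln(1/\delta)}$. The sum of these bounds over $w\in W$ is $e^{\kappa-\kappa(1+s)^2}<e^{-s^2}=\delta$. □

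### 3.3 Proof of Theorem 3.1: Construction of $\Gamma_N$

*Proof of Theorem 3.1.* Let $f_\tau=G-\tau D$, and define

$$\Gamma_N(\mathbf D^N)=1\quad\Longleftrightarrow\quad f_\tau(\widehat{\mathbf m})>0 .$$

By Lemma 3.2, $f_\tau(m)=D(m)(p_T-\tau)$ has the sign of $p_T-\tau$.

The polynomials $G$ and $D$ are Lipschitz on $[0,1]^W$ in the maximum norm. Let $\Lambda>0$ bound the sum of their Lipschitz constants. By Lemma 3.3, with probability greater than $1-\delta$,

$$|f_\tau(\widehat{\mathbf m})-D(m)(p_T-\tau)|<\Lambda r\qquad\text{for all }\tau\in[0,1].\tag{4}$$

Take

$$c=\frac{2\kappa B^2\Lambda^2}{D(m)^2}.\tag{5}$$

Then $N\ge m_{\rm cert}$ says exactly that $\Lambda r\le D(m)|p_T-\tau|$. Whenever Equation 4 holds, $f_\tau(\widehat{\mathbf m})$ therefore has the sign of $p_T-\tau$, and $\Gamma_N$ answers correctly. This proves both conditions of Definition 2.2. □

## 4 Discussion and conclusions

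The proof differs from the original in three places.

1. One vanishing determinant replaces minimal realization theory and the product with the specification automaton. In particular, $\mathcal L_{\rm safe}$ can be any language.
2. One scalar martingale bound, proved above, replaces two imported matrix concentration theorems.
3. The Lipschitz continuity of a polynomial replaces the whole perturbation analysis. It holds on the entire cube, including at points where the empirical Hankel block is singular. The preliminary sample threshold $N_0$ of Anonymous (2026, Assumption 3.4) is therefore unnecessary.

The original argument also produces an $O((1+\sqrt{\ln(1/\delta)})/\sqrt N)$ estimation bound for $p_T$, and a rule that controls false certification however small the margin is. Appendix A derives guarantees of both kinds from Equation 4, for every $N\ge1$.

The theorem leaves $c$ unspecified, and we make no claim to improve it. Our value, made explicit in Appendix B, is exponential in $T$, as is the original one, and it can be the larger of the two. Like the original proof, ours takes the basis as given.

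## A Estimation Error and False Certification

Put $\varepsilon=\Lambda r/D(m)=\sqrt{c/N}\,(1+\sqrt{\ln(1/\delta)})$, and define

$$\widehat{\mathbf p}_T=\sup\bigl(\{0\}\cup\{t\in[0,1]:f_t(\widehat{\mathbf m})>0\}\bigr).$$

When $D(\widehat{\mathbf m})>0$, this is the ratio $G(\widehat{\mathbf m})/D(\widehat{\mathbf m})$ clipped to $[0,1]$. Let $\Gamma'_N$ be the rule that outputs $1$ exactly when $f_\tau(\widehat{\mathbf m})>\Lambda r$. Through $r$, this rule uses $\delta$ and, for a single trajectory, the mixing constants.

**Corollary A.1.** *For every $N\ge1$, with probability greater than $1-\delta$, all of the following hold.*

1. $|\widehat{\mathbf p}_T-p_T|\le\varepsilon$.
2. *If $p_T\le\tau$, then $\Gamma_N'$ outputs $0$.*
3. *If $p_T\ge\tau+2\varepsilon$, then $\Gamma_N'$ outputs $1$.*

*Proof.* Equation 4 can be written as

$$p_T-t-\varepsilon<\frac{f_t(\widehat{\mathbf m})}{D(m)}<p_T-t+\varepsilon\qquad\text{for all }t\in[0,1].$$

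So for $t\in[0,1]$, the value $f_t(\widehat{\mathbf m})$ is positive if $t\le p_T-\varepsilon$ and negative if $t\ge p_T+\varepsilon$. This gives the first claim. The other two follow by taking $t=\tau$, since $\Gamma'_N$ outputs $1$ exactly when the middle expression exceeds $\varepsilon$. □

## B An Explicit Constant

**Proposition B.1.** *Equation 5 can be used with $\Lambda=(2nT+1)(|\mathcal O|^T+1)(n\cdot n!)^{2T}$.*

*Proof.* Call the sum of the absolute values of the coefficients of a polynomial its *weight*. Weight is subadditive and submultiplicative. A monomial of degree $k$ is $k$-Lipschitz on the unit cube in the maximum norm, so degree times weight bounds the Lipschitz constant of any polynomial there.

The polynomial $h$ has degree at most $n$ and weight at most $n!$. The entries of $\operatorname{adj}X$ have degree at most $n-1$ and weight at most $(n-1)!$. Induction along Equation 3, which has $n^2$ terms, shows that $G_w$ has degree at most $n|w|+1$ and weight at most $(n\cdot n!)^{|w|}$. Thus $G$ and $D$ have degree at most $2nT+1$, and their weights add up to at most $(|\mathcal O|^T+1)(n\cdot n!)^{2T}$. □

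If the smallest singular value of $H$ is at least $\sigma>0$, then $D(m)\ge\sigma^{2nT}$. A single constant $c$ therefore serves all systems that share the basis, this lower bound and, for a single trajectory, the mixing constants.
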